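# One Agent Suffices to Accelerate PG-EXTRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many agents in a network must adopt momentum before the decentralised proximal-gradient algorithm PG-EXTRA is accelerated. The answer is one. If a single agent pulls its iterate towards the mean of its own past iterates, while all others run PG-EXTRA unchanged, then the squared iterate, optimality and consensus residuals of the whole network are $o(1/k^2)$. This is the rate of Fast PG-EXTRA, in which every agent uses momentum. It holds for the same problems and step sizes, and the agent needs no additional information about the network, not even its size. We then determine the cost of partial participation. For an arbitrary set of participating agents, the best achievable worst-case squared residual has order $1/k^2+e^{-\Theta(\lambda k)}/k$, where $\lambda$ is the smallest eigenvalue of the network Laplacian grounded at that set. The constants do not depend on the network. The lower bound covers every strategy in which participating agents transmit points of their own domains. The cost is therefore a transient of $\Theta(\lambda^{-1}\log\lambda^{-1})$ iterations.

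## 1 Introduction

Let $n\ge2$ agents, placed at the nodes of a connected graph, cooperate to solve
$$
\min_{x\in\mathbb R^p}\ \sum_{i=1}^n g_i(x)+f_i(x). \tag{1}
$$
Each $g_i:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ is proper, lsc and convex, and each $f_i:\mathbb R^p\to\mathbb R$ is convex with $L$-Lipschitz gradient. The pair $(f_i,g_i)$ is private to agent $i$, and messages travel only along edges. We study the situation in which an algorithm for (1) is already deployed and only some agents are able to change their update. We call these agents *leaders* and the others *followers*.

### 1.1 Background and contribution

#### 1.1.1 Decentralised algorithms

Let $\mathbf x\in\mathbb R^{n\times p}$ have the local variables $x_i$ as its rows, and put $f(\mathbf x)=\sum_i f_i(x_i)$ and $g(\mathbf x)=\sum_i g_i(x_i)$. For a mixing matrix $W$, set
$$
P=\tfrac12(I+W),\qquad K=\big(\tfrac12(I-W)\big)^{1/2},\qquad\text{so that } P+K^2=I .
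$$
The algorithm *PG-EXTRA* of Shi, Ling, Wu and Yin [2] takes a step size $0<\tau<(1+\lambda_{\min}(W))/L$, starts from $\mathbf u^0=W\mathbf x^0-\tau\nabla f(\mathbf x^0)$, and iterates
$$
\mathbf x^{k}=\operatorname{prox}_{\tau g}(\mathbf u^{k-1}), \tag{2a}
$$
$$
\mathbf u^{k}=\mathbf u^{k-1}+W\mathbf x^k-P\mathbf x^{k-1}-\tau\big(\nabla f(\mathbf x^k)-\nabla f(\mathbf x^{k-1})\big). \tag{2b}
$$
Let $\mathbf r^k\in\partial g(\mathbf x^k)$ be the subgradient produced by the proximal step. Write $\boldsymbol\xi^k=\tau\nabla f(\mathbf x^k)+\tau\mathbf r^k$ and $\mathbf q^k=\sum_{l=0}^kK\mathbf x^l$. Progress is measured by
$$
D_k=\|\mathbf x^k-\mathbf x^{k-1}\|_P^2+\|K\mathbf x^k\|^2\qquad\text{and}\qquad\|\boldsymbol\xi^k+K\mathbf q^k\|_P^2. \tag{3}
$$
The first quantity contains the iterate residual and the consensus error, and the second is the optimality residual. Ergodic $O(1/k)$ rates for these were given in [2]. Pu, Tam and Timms [1, App. A] obtained non-ergodic $o(1/k)$ rates from the theory of averaged operators [3].

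#### 1.1.2 Acceleration techniques and pinning control

For nonexpansive operators, Halpern's anchoring [4] gives squared residuals of order $1/k^2$ [5], which is optimal [6]. The Fast Krasnosel'skiĭ–Mann algorithm [7, 8] gives $o(1/k^2)$ on each problem. Applying it to the operator behind (2) yields *Fast PG-EXTRA* [1], whose residuals are $o(1/k^2)$. Nguyen-Trung, Necoara and Tran-Dinh [9] proved comparable rates for decentralised monotone inclusions. These two papers are the closest to ours, and in both of them every agent executes the accelerated update. Xin and Khan [10] allow agents to choose different, possibly zero, momentum parameters on smooth strongly convex problems. They prove linear convergence and observe acceleration numerically.

In control theory, a single *pinned* node can steer a network to a prescribed state [11], and the speed of such schemes is governed by the smallest eigenvalue of a grounded Laplacian [12]. A leader in (1) has a different task. It does not know the state to which the network should go, and it must speed up convergence without biasing the limit.

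#### 1.1.3 Contribution

We introduce *Pinned PG-EXTRA* (Algorithm 1), in which each leader adds a vanishing pull towards a weighted mean of its own past iterates. A leader stores one extra vector and makes no extra oracle calls or transmissions. The followers need not know that leaders exist. We prove three results.

1. **One uninformed leader is enough** (Theorem 3.3). With a gain computed from the leader's own increments, the iterates converge to a solution and both quantities in (3) are $o(1/k^2)$. Thus the rates of [1, Thm. 3.1] are obtained with $n-1$ agents left unmodified.

2. **An upper bound for any set of leaders** (Theorem 3.4). Let $\lambda$ be the smallest eigenvalue of $K^2$ after deleting the leaders' rows and columns, and let $R$ be the initial distance to the saddle points. For a common starting point and suitable parameters,
$$
\operatorname{res}_k:=D_k+\frac1n\Big\|\sum_{i=1}^n\xi_i^k\Big\|^2\le CR^2\left(\frac1{k^2}+\frac{e^{-\lambda k/C}}{k}\right). \tag{4}
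$$
The second term of $\operatorname{res}_k$ equals $\min_{\mathbf q}\|\boldsymbol\xi^k+K\mathbf q\|_P^2$, the optimality residual at the best multiplier. The constant $C$ depends only on the ratio of $\tau$ to its upper limit.

3. **A matching lower bound** (Theorem 4.1). The bound (4) cannot be improved beyond its constants by any leaders that transmit points of their own domains, even if they know the entire problem.

The analysis cannot rest on averagedness alone, since (4) is false for monotone inclusions (Remark 4.3). We use the increments of the Lagrangian to transfer damping from the primal variable to the dual variable. This is analogous to the perturbed energy method for damped wave equations [13]. The pull itself is a form of anchoring, whose relation to momentum is discussed in [8]. Increasing a gain until the observed signal becomes square summable is an idea from adaptive control [14].

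Section 2 derives an inequality for PG-EXTRA with arbitrary inputs. Section 3 applies it to Pinned PG-EXTRA, Section 4 contains the lower bounds, and Section 5 concludes.

### 1.2 Notation and preliminaries

Bold letters denote elements of $\mathbb R^{n\times p}$, equipped with the Frobenius inner product. For $M\succeq0$ we write $\|\mathbf v\|_M^2=\langle M\mathbf v,\mathbf v\rangle$. For pairs $\mathbf z=(\mathbf x,\mathbf q)$ we write $|\mathbf z|^2=\|\mathbf x\|_P^2+\|\mathbf q\|^2$. Backward differences are denoted by $\Delta$, as in $\Delta\mathbf x^k=\mathbf x^k-\mathbf x^{k-1}$. With $\mathbf z^k=(\mathbf x^k,\mathbf q^k)$, we have $D_k=|\Delta\mathbf z^k|^2$.

#### 1.2.1 Communication networks and matrices

A *mixing matrix* $W=(w_{ij})$ is symmetric, has $w_{ij}=0$ for distinct non-adjacent agents, and satisfies $\ker(I-W)=\mathbb R\mathbf 1$ and $-I\prec W\preceq I$. When there is more than one leader, we also assume $w_{ij}\ge0$ for $i\neq j$, as holds for Metropolis weights.

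The leaders form a nonempty proper subset $\mathcal S$ of $\{1,\dots,n\}$, with complement $\mathcal U$. The *grounded Laplacian* $(K^2)_{\mathcal U\mathcal U}$ is positive definite, and we set
$$
\lambda=\lambda_{\min}\big((K^2)_{\mathcal U\mathcal U}\big)\in(0,1).
$$
The *harmonic extension* of $\mathbf v$ is the unique $\mathbf h$ that agrees with $\mathbf v$ on $\mathcal S$ and has $(K^2\mathbf h)_j=0$ for $j\in\mathcal U$. It has the form $h_j=\sum_{i\in\mathcal S}p_{ji}v_i$ with $\sum_ip_{ji}=1$. Moreover $p_{ji}\ge0$. This is trivial for one leader. Otherwise it holds because a positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse.

Put $\pi_i=\sum_{j=1}^np_{ji}\ge1$ for $i\in\mathcal S$ and $\pi_i=0$ for $i\in\mathcal U$, and let $\Pi=\operatorname{diag}(\pi)$. Then $\sum_i\pi_i=n$. In particular, a single leader has $\pi_i=n$.

**Lemma 1.1.** *Every $\mathbf v\in\mathbb R^{n\times p}$ satisfies*
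$$
\|\mathbf v\|^2\le2\|\mathbf v\|_\Pi^2+\frac2\lambda\|K\mathbf v\|^2\qquad\text{and}\qquad\frac1n\Big\|\sum_i\pi_iv_i\Big\|^2\le2\|\mathbf v\|^2+\frac2\lambda\|K\mathbf v\|^2 .
$$

*Proof.* Let $\mathbf h$ be the harmonic extension. Since $\mathbf v-\mathbf h$ vanishes on $\mathcal S$, we have $\langle K\mathbf h,K(\mathbf v-\mathbf h)\rangle=0$, and so
$$
\lambda\|\mathbf v-\mathbf h\|^2\le\|K(\mathbf v-\mathbf h)\|^2\le\|K\mathbf v\|^2 .
$$
Also $\sum_i\pi_iv_i=\sum_jh_j$, so Jensen's inequality gives $\frac1n\|\sum_i\pi_iv_i\|^2\le\|\mathbf h\|^2\le\|\mathbf v\|_\Pi^2$. Both claims follow. ∎

#### 1.2.2 Convex functions and saddle points

Let $F=\tau(f+g)$. A *saddle point* is a pair $\mathbf z^*=(\mathbf x^*,\mathbf q^*)$ with $K\mathbf x^*=0$ and $-K\mathbf q^*\in\partial F(\mathbf x^*)$. All rows of $\mathbf x^*$ then equal one solution of (1). As in [1], we assume throughout that a saddle point exists, and we let $R=\min_{\mathbf z^*}|\mathbf z^0-\mathbf z^*|$.

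The step size condition is also assumed throughout. We express it through
$$
\theta=\Big(\frac{\tau L}{1+\lambda_{\min}(W)}\Big)^{1/2}<1,\qquad c=\frac{1-\theta}4 .
$$
Then $\tau L\le2$ and
$$
\tau L\|\mathbf v\|^2\le2\theta^2\|\mathbf v\|_P^2\quad\text{for all }\mathbf v. \tag{5}
$$
We also use the Baillon–Haddad inequality [15, Cor. 18.17]:
$$
\|\nabla f(\mathbf x)-\nabla f(\mathbf x')\|^2\le L\langle\nabla f(\mathbf x)-\nabla f(\mathbf x'),\mathbf x-\mathbf x'\rangle .
$$

## 2 PG-EXTRA with inputs

In this section (2a) is replaced by $\mathbf x^k=\operatorname{prox}_{\tau g}(\mathbf u^{k-1}-\mathbf m^k)$, where the *inputs* $\mathbf m^k$ are arbitrary. Induction on (2b) gives $\mathbf u^k=P\mathbf x^k-\tau\nabla f(\mathbf x^k)-K\mathbf q^k$. The iteration is therefore equivalent to
$$
P\Delta\mathbf x^k+\tau\nabla f(\mathbf x^{k-1})+\tau\mathbf r^k+K\mathbf q^k+\mathbf m^k=0,\qquad\mathbf r^k\in\partial g(\mathbf x^k),\qquad\Delta\mathbf q^k=K\mathbf x^k \tag{6}
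$$
for $k\ge1$. In particular,
$$
\boldsymbol\xi^k+K\mathbf q^k=-P\Delta\mathbf x^k+\tau\big(\nabla f(\mathbf x^k)-\nabla f(\mathbf x^{k-1})\big)-\mathbf m^k. \tag{7}
$$

Define
$$
\mathcal E(\mathbf z,\mathbf z')=|\mathbf z-\mathbf z'|^2-c\tau\langle\nabla f(\mathbf x)-\nabla f(\mathbf x'),\mathbf x-\mathbf x'\rangle .
$$
By (5), this lies between $\frac12|\mathbf z-\mathbf z'|^2$ and $|\mathbf z-\mathbf z'|^2$. Fix a saddle point $\mathbf z^*$ and set
$$
A_k=\mathcal E(\mathbf z^k,\mathbf z^*),\qquad E_k=\mathcal E(\mathbf z^k,\mathbf z^{k-1}),\qquad\Phi_k=F(\mathbf x^k)-F(\mathbf x^*)+\langle\mathbf q^k,K\mathbf x^k\rangle .
$$
Thus $\frac12D_k\le E_k\le D_k$, and $\Phi_k$ is the Lagrangian at $\mathbf z^k$ minus its saddle value.

**Lemma 2.1.** *The following hold.*

(i) $\Delta A_k+cD_k\le-2\langle\mathbf m^k,\mathbf x^k-\mathbf x^*\rangle$ *for $k\ge1$.*

(ii) $\Delta E_k+c\|K\Delta\mathbf x^k\|^2+c\langle\Delta\boldsymbol\xi^k,\Delta\mathbf x^k\rangle\le-2\langle\Delta\mathbf m^k,\Delta\mathbf x^k\rangle$ *for $k\ge2$.*

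*Proof.* Take two solutions of (6), and let a prefix $\delta$ denote the difference of corresponding quantities. Let $\mathbf e^k$ be the difference of the two values of $\tau\nabla f(\mathbf x^k)$, and put $G_k=\langle\mathbf e^k,\delta\mathbf x^k\rangle\ge0$. Subtract the first equations in (6) and pair the result with $2\delta\mathbf x^k$. Since $K\delta\mathbf x^k=\Delta\delta\mathbf q^k$, this gives
$$
\Delta|\delta\mathbf z^k|^2+|\Delta\delta\mathbf z^k|^2+2G_{k-1}+2\langle\mathbf e^{k-1},\Delta\delta\mathbf x^k\rangle+2\tau\langle\delta\mathbf r^k,\delta\mathbf x^k\rangle=-2\langle\delta\mathbf m^k,\delta\mathbf x^k\rangle .
$$
The Baillon–Haddad inequality and (5) imply
$$
2|\langle\mathbf e^{k-1},\Delta\delta\mathbf x^k\rangle|\le2\theta\sqrt{2G_{k-1}}\,\|\Delta\delta\mathbf x^k\|_P\le\theta\big(2G_{k-1}+|\Delta\delta\mathbf z^k|^2\big).
$$
Since $\partial g$ is monotone and $c\le1-\theta$, we obtain
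$$
\Delta\big(|\delta\mathbf z^k|^2-cG_k\big)+c|\Delta\delta\mathbf z^k|^2+c\langle\delta\boldsymbol\xi^k,\delta\mathbf x^k\rangle\le-2\langle\delta\mathbf m^k,\delta\mathbf x^k\rangle .
$$
For (i), take the second solution to be the constant $\mathbf z^*$ with zero input, and use monotonicity of $\partial F$. For (ii), take it to be the first solution delayed by one step. The dual component of $\Delta\delta\mathbf z^k$ is then $K\Delta\mathbf x^k$. ∎

The inputs act only on the primal variable. The next lemma shows that the dual variable cannot move much faster than the primal variable without increasing the Lagrangian, which is itself small.

**Lemma 2.2.** *For $k\ge1$,*
$$
\langle\mathbf q^k-\mathbf q^*,\Delta\mathbf q^k\rangle\le\Phi_k\le3|\mathbf z^k-\mathbf z^*|\sqrt{D_k}-\langle\mathbf m^k,\mathbf x^k-\mathbf x^*\rangle, \tag{8}
$$
*and for $k\ge2$,*
$$
\|\Delta\mathbf q^k\|^2-\|\Delta\mathbf x^k\|_P^2-\langle\Delta\mathbf q^k,K\Delta\mathbf x^k\rangle\le\Delta\Phi_k+\langle\Delta\boldsymbol\xi^k+\mathbf m^k,\Delta\mathbf x^k\rangle. \tag{9}
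$$

*Proof.* The lower bound in (8) is the subgradient inequality for $-K\mathbf q^*\in\partial F(\mathbf x^*)$. Since $\boldsymbol\xi^k\in\partial F(\mathbf x^k)$, we have $\Phi_k\le\langle\boldsymbol\xi^k+K\mathbf q^k,\mathbf x^k-\mathbf x^*\rangle$. The upper bound then follows from (7) and (5).

Next, $F(\mathbf x^k)-F(\mathbf x^{k-1})\ge\langle\boldsymbol\xi^k-\Delta\boldsymbol\xi^k,\Delta\mathbf x^k\rangle$, and
$$
\Delta\langle\mathbf q^k,K\mathbf x^k\rangle=\|\Delta\mathbf q^k\|^2+\langle K\mathbf q^k,\Delta\mathbf x^k\rangle-\langle\Delta\mathbf q^k,K\Delta\mathbf x^k\rangle .
$$
Adding these, substituting (7) and using monotonicity of $\nabla f$ proves (9). ∎

We now combine the lemmas. When the followers have zero input, the right-hand side below consists of a Lagrangian increment and terms that involve only the leaders.

**Theorem 2.3.** *For $k\ge2$ and every real $t\ge18/(c\lambda)$,*
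$$
t\,\Delta E_k+4D_k\le5\,\Delta\Phi_k+18\|\Delta\mathbf x^k\|_\Pi^2+\langle5\mathbf m^k-2t\,\Delta\mathbf m^k,\Delta\mathbf x^k\rangle. \tag{10}
$$

*Proof.* By Young's inequality, the identity $P+K^2=I$ and Lemma 1.1, five times the left-hand side of (9) is at least
$$
\begin{aligned}
4\|\Delta\mathbf q^k\|^2-5\|\Delta\mathbf x^k\|_P^2-\tfrac{25}4\|K\Delta\mathbf x^k\|^2&\ge4D_k-9\|\Delta\mathbf x^k\|^2\\
&\ge4D_k-18\|\Delta\mathbf x^k\|_\Pi^2-\tfrac{18}\lambda\|K\Delta\mathbf x^k\|^2 .
\end{aligned}
$$
Add five times (9) to $t$ times Lemma 2.1(ii). As $ct\ge18/\lambda>5$, the nonnegative terms $\|K\Delta\mathbf x^k\|^2$ and $\langle\Delta\boldsymbol\xi^k,\Delta\mathbf x^k\rangle$ have nonnegative coefficients on the left, and can be dropped. ∎

## 3 Pinned PG-EXTRA

We now choose the leaders' inputs so as to cancel the term $18\|\Delta\mathbf x^k\|_\Pi^2$ in (10).

---

**Algorithm 1** (Pinned PG-EXTRA for (1)).

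1. Choose $\mathbf x^0$ and weights $b_i>0$ for $i\in\mathcal S$. Choose gains $1=a_0\le a_1\le\cdots$, where $a_k$ may depend on earlier iterates. Choose a clock with $t_1\ge1$ and $0\le t_{k+1}-t_k\le1$.
2. Set $\mathbf u^0=W\mathbf x^0-\tau\nabla f(\mathbf x^0)$, and $y_i^0=x_i^0$ for $i\in\mathcal S$.
3. For $k\ge1$:
   - each follower $j$ computes $x_j^k=\operatorname{prox}_{\tau g_j}(u_j^{k-1})$;
   - each leader $i$ sets $\gamma=a_kb_i/t_k$ and computes
   $$
   x_i^k=\operatorname{prox}_{\frac{\tau}{1+\gamma}g_i}\Big(\frac{u_i^{k-1}+\gamma y_i^{k-1}}{1+\gamma}\Big),\qquad y_i^k=y_i^{k-1}+\frac{x_i^k-y_i^{k-1}}{t_k};
   $$
   - all agents perform (2b).

---

Let $B=\operatorname{diag}(b)$ and $d_i^k=x_i^k-y_i^{k-1}$, with $b_j$, $y_j^k$ and $d_j^k$ set to zero for followers. The optimality condition of the proximal step shows that Algorithm 1 is the iteration (6) with $\mathbf m^k=a_kB\mathbf d^k/t_k$. For leaders,
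$$
d_i^k=\Delta x_i^k+\Big(1-\frac1{t_{k-1}}\Big)d_i^{k-1}\qquad(k\ge2). \tag{11}
$$

**Remark 3.1** (Intuition for the update). By (11), $d_i^k$ is a fading sum of the leader's past increments, that is, a momentum vector. The input $m_i^k$ brakes the leader in proportion to it. The weight $\pi_i$ measures how many agents leader $i$ has to brake on behalf of.

For a saddle point $\mathbf z^*$, define $H_k=A_k/a_k+\|\mathbf y^k-\mathbf x^*\|_B^2$.

**Lemma 3.2.** *For $k\ge1$,*
$$
H_k+\frac{c}{a_k}D_k+\frac{\|\mathbf d^k\|_B^2}{t_k}\le H_{k-1}, \tag{12}
$$
$$
-\sqrt{2a_kH_kD_k}\le\Phi_k\le3\sqrt{2a_kH_kD_k}+\frac{a_kH_{k-1}}{4t_k}. \tag{13}
$$
*If $(a_k)$ is bounded, then $\mathbf z^k$ converges to a saddle point and $\mathbf d^k\to0$. Moreover, $H_k\to0$ when $H_k$ is formed with this limit.*

*Proof.* Expanding the update of $y_i^k$ gives
$$
2\langle\mathbf m^k,\mathbf x^k-\mathbf x^*\rangle=a_k\,\Delta\|\mathbf y^k-\mathbf x^*\|_B^2+\frac{a_k}{t_k}\Big(2-\frac1{t_k}\Big)\|\mathbf d^k\|_B^2 .
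$$
Insert this in Lemma 2.1(i) and divide by $a_k\ge a_{k-1}$ to get (12). The bounds (13) follow from (8) and
$$
-\langle B\mathbf d^k,\mathbf x^k-\mathbf x^*\rangle=-\|\mathbf d^k\|_B^2-\langle B\mathbf d^k,\mathbf y^{k-1}-\mathbf x^*\rangle\le\tfrac14\|\mathbf y^{k-1}-\mathbf x^*\|_B^2 .
$$

Suppose $(a_k)$ is bounded. By (12), $(\mathbf z^k)$ is bounded, $D_k\to0$ and $\mathbf m^k\to0$. Since $\sum_k1/t_k=\infty$, (12) also provides a subsequence along which $\mathbf d^k\to0$ and $\mathbf z^k\to\bar{\mathbf z}=(\bar{\mathbf x},\bar{\mathbf q})$. We have $K\bar{\mathbf x}=0$, so (7) and closedness of the graph of $\partial F$ show that $\bar{\mathbf z}$ is a saddle point. Along the subsequence, $y_i^k\to\bar x_i$ for every leader. Hence the nonincreasing sequence $H_k$ formed with $\bar{\mathbf z}$ tends to zero. It follows that $\mathbf z^k\to\bar{\mathbf z}$ and $\mathbf d^k\to0$. ∎

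### 3.1 A single leader without network information

In our first main result, $y_1^k$ is the arithmetic mean of $x_1^0,\dots,x_1^k$, and there is nothing to tune.

**Theorem 3.3.** *Run Algorithm 1 from any $\mathbf x^0$ with $\mathcal S=\{1\}$, $b_1=1$, $t_k=k+1$ and*
$$
a_k=\Big(1+\sum_{l=1}^{k-1}l\,\|x_1^l-x_1^{l-1}\|^2\Big)^{1/4}.
$$
*Then $(a_k)$ is bounded, the iterates of all agents converge to the same solution of (1), and $\sum_kkD_k<\infty$. Additionally,*
$$
\|\mathbf x^k-\mathbf x^{k-1}\|_P^2+\|K\mathbf x^k\|^2+\|\boldsymbol\xi^k+K\mathbf q^k\|_P^2=o\Big(\frac1{k^2}\Big).
$$

*Proof.* In this proof, $C$ denotes constants that may depend on the problem and the trajectory, but not on $k$. Put
$$
N_k=\max_{1\le l\le k}l^2D_l+\sum_{l=1}^klD_l,\qquad V_k=(k+1)(k+2)E_k .
$$
The definition of the gain gives $a_k^4\le1+CN_k$. We will show that $N_k\le Ca_k^3$.

By (12), $\|d_1^k\|^2\le Ca_k$ and $\sum_k\|d_1^k\|^2/k<\infty$. By (11), for $k\geq2$,
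$$
k(k+1)\Delta m_1^k=ka_k\Delta x_1^k+\big((k+1)\Delta a_k-2a_k\big)d_1^{k-1}.
$$
Consequently,
$$
5k|\langle\mathbf m^k,\Delta\mathbf x^k\rangle|-2k(k+1)\langle\Delta\mathbf m^k,\Delta\mathbf x^k\rangle\le-2ka_k\|\Delta x_1^k\|^2+\varepsilon_k, \tag{14}
$$
where
$$
\varepsilon_k=\Big(5a_k\|d_1^k\|+4a_k\|d_1^{k-1}\|+2(k+1)\Delta a_k\|d_1^{k-1}\|\Big)\|\Delta x_1^k\| .
$$
By the Cauchy–Schwarz inequality, the first two terms contribute at most $Ca_k\sqrt{N_k}$ to $\sum_{l=2}^k\varepsilon_l$. The third contributes at most $C\sqrt{a_kN_k}\sum_{l\le k}\Delta a_l$. Hence
$$
\sum_{l=2}^k\varepsilon_l\le Ca_k^{3/2}\sqrt{N_k}. \tag{15}
$$

Fix an integer $j\ge18/(c\lambda)$. For $k>j$, multiply (10) with $t=k+1$ by $k$. Since $\Delta V_k=k(k+1)\Delta E_k+2(k+1)E_k$ and $\pi_1=n$, the estimate (14) yields
$$
\Delta V_k+kD_k\le5k\,\Delta\Phi_k+(18n-2a_k)\,k\|\Delta x_1^k\|^2+\varepsilon_k. \tag{16}
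$$
The middle term on the right has partial sums bounded above. Indeed, if $a_k\ge9n$ for some $k$, then only finitely many of these terms are positive. Otherwise $\sum_kk\|\Delta x_1^k\|^2\le(9n)^4$.

For the first term, (8) gives $\Phi_l\ge\frac12\Delta\|\mathbf q^l-\mathbf q^*\|^2$. Together with (13), this shows that
$$
\sum_{l=j+1}^kl\,\Delta\Phi_l=(k+1)\Phi_k-(j+1)\Phi_j-\sum_{l=j+1}^k\Phi_l\le C\big(a_k+\sqrt{a_kN_k}\big).
$$
Summing (16) and using (15), we find
$$
V_k+\sum_{l=j+1}^klD_l\le C\big(a_k+a_k^{3/2}\sqrt{N_k}\big).
$$
The right-hand side is nondecreasing in $k$, and $V_k\ge k^2D_k/2$. So $N_k$ satisfies a bound of the same form, whence $N_k\le Ca_k^3$. Therefore $a_k^4\le1+Ca_k^3$, and both $(a_k)$ and $(N_k)$ are bounded. In particular, $\sum_kkD_k$ and $\sum_k\varepsilon_k$ are finite.

Lemma 2.1(ii) and (14) give $\Delta V_k\le2(k+1)D_k+\varepsilon_k$. The right-hand side is summable and $V_k\ge0$, so $V_k$ converges. Its limit is zero because $\sum_kV_k/k<\infty$. Thus $D_k=o(1/k^2)$. Lemma 3.2 gives convergence of the iterates and $\|\mathbf m^k\|=o(1/k)$. The rate for the optimality residual now follows from (7). ∎

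### 3.2 Network-independent constants

Our second main result allows any set of leaders. They hold their clock still for an initial period, during which the residual falls geometrically to the level from which the $1/k^2$ decay begins.

**Theorem 3.4.** *Suppose that all agents have the same starting point. Let $\beta\ge18/(c\lambda)$ and $k_0=\lceil\beta\log\beta\rceil$. Run Algorithm 1 with*
$$
b_i=18\pi_i,\qquad a_k=1,\qquad t_k=\beta+\max\{k-k_0,0\}.
$$
*Then the iterates of all agents converge to the same solution of (1), and $\operatorname{res}_k=o(1/k^2)$. Additionally, there is a constant $C$ depending only on $\theta$ such that*
$$
\operatorname{res}_k\le CR^2\left(\frac1{k^2}+\frac{e^{-k/(4\beta)}}k\right)\quad(k\ge1),\qquad\operatorname{res}_k\le\frac{CR^2}{k^2}\quad(k\ge2k_0). \tag{17}
$$

The choice $\beta=18/(c\lambda)$ gives (4).

*Proof.* Convergence follows from Lemma 3.2. Below, $C$ depends only on $\theta$. Note that $t_k\ge\beta\ge72$. Since the rows of $\mathbf x^0-\mathbf x^*$ are equal and $\sum_ib_i=18n$, a nearest saddle point has $H_0\le19R^2$.

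*Step 1: one iteration.* Let $k\ge2$, $t=t_k$ and $\sigma=1+t_k-t_{k-1}\in[1,2]$. By (11), $t\Delta\mathbf m^k=B\Delta\mathbf x^k-\sigma\mathbf m^{k-1}$. Hence
$$
5\mathbf m^k-2t\Delta\mathbf m^k=-\Big(2-\frac5t\Big)B\Delta\mathbf x^k+\Big(5+2\sigma-\frac{5\sigma}t\Big)\mathbf m^{k-1}.
$$
As $B=18\Pi$, the last two terms of (10) add up to at most
$$
-\frac12\|\Delta\mathbf x^k\|_B^2+\frac9{t_{k-1}}\|\mathbf d^{k-1}\|_B\|\Delta\mathbf x^k\|_B\le\frac{41\|\mathbf d^{k-1}\|_B^2}{t_{k-1}^2}.
$$
Using (12), we conclude that
$$
\Delta E_k+\frac4{t_k}D_k\le\frac5{t_k}\Delta\Phi_k+\frac{C}{t_k^2}(H_{k-2}-H_{k-1}). \tag{18}
$$

*Step 2: summation.* Fix $1\le j\le k$ and write $H=H_{j-1}$. For $l\ge j+1$, define
$$
\omega_{j+1}=1,\qquad\omega_{l+1}=\omega_l\Big(1+\frac3{t_l}\Big),\qquad s_l=\frac{\omega_l}{t_l},\qquad\nu_l=\frac{\omega_l}{t_l^2}.
$$
From $t_l\le t_{l+1}\le t_l+1$ and $t_l\ge5$, we get
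$$
0\le s_{l+1}-s_l\le3\nu_l,\qquad\nu_{l+1}-\nu_l\ge\frac{\nu_l}{2t_l}. \tag{19}
$$
Multiply (18) at index $l$ by $\omega_l$, use $E_l\le D_l$, and sum by parts over $j<l\le k$. Since $\nu_l$ is increasing,
$$
\omega_{k+1}E_k+\sum_{l=j+1}^ks_lD_l\le E_j+5s_{k+1}\Phi_k-5s_{j+1}\Phi_j-5\sum_{l=j+1}^k(s_{l+1}-s_l)\Phi_l+C\nu_{k+1}H .
$$
By (13), (19) and Young's inequality,
$$
\begin{aligned}
5s_{k+1}\Phi_k&\le\tfrac14\omega_{k+1}D_k+C\nu_{k+1}H,\\
-5s_{j+1}\Phi_j&\le D_j+C\nu_{j+1}H,\\
-5(s_{l+1}-s_l)\Phi_l&\le s_lD_l+CH\nu_l/t_l\le s_lD_l+2CH(\nu_{l+1}-\nu_l).
\end{aligned}
$$
As $E_k\ge D_k/2$, it follows that
$$
D_k\le C\left(\frac{H_{j-1}}{t_k^2}+\frac{D_j}{\omega_{k+1}}\right). \tag{20}
$$

*Step 3: the optimality residual.* The rows of $K\mathbf q^k$ sum to zero, so (7) and (5) give
$$
\frac1n\Big\|\sum_i\xi_i^k\Big\|^2\le CD_k+\frac{C}{nt_k^2}\Big\|\sum_i\pi_i(x_i^k-y_i^{k-1})\Big\|^2 .
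$$
We have $\|\mathbf x^k-\mathbf x^*\|^2\le2H_k+D_k$. Lemma 1.1 and Jensen's inequality therefore give, respectively,
$$
\frac1n\Big\|\sum_i\pi_i(x_i^k-x_i^*)\Big\|^2\le4H_k+\frac4\lambda D_k,\qquad\frac1n\Big\|\sum_i\pi_i(y_i^{k-1}-x_i^*)\Big\|^2\le H_{k-1}.
$$
Since $\lambda t_k^2\ge1$, we obtain $\operatorname{res}_k\le C(D_k+H_{k-1}/t_k^2)$. Thus (20) also holds with $\operatorname{res}_k$ on its left-hand side.

*Step 4: the rates.* Take $\mathbf z^*$ nearest to $\mathbf z^0$, and first let $k\le k_0$. By (12), some $j\le\lceil k/2\rceil$ has $D_j\le CR^2/k$. For this $j$ we have $\omega_{k+1}=(1+3/\beta)^{k-j}\ge e^{(k-1)/\beta}$, and so
$$
\operatorname{res}_k\le CR^2\left(\frac1{\beta^2}+\frac{e^{-k/\beta}}k\right)\qquad(k\le k_0).
$$
In particular, $D_{k_0}\le CR^2/\beta^2$.

For $k\ge k_0$, take $j=k_0$. Monotonicity of $\nu_l$ gives $\omega_{k+1}\ge t_{k+1}^2/(\beta+1)^2$, and hence $\operatorname{res}_k\le CR^2/t_k^2$.

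If $k\ge2k_0$, then $t_k\ge k/2$. If $k\le2k_0$, then $k\le3\beta\log\beta$, and so
$$
\frac{e^{-k/(4\beta)}}k\ge\frac{1}{3\beta^{7/4}\log\beta}\ge\frac1{C\beta^2}.
$$
Together these estimates prove (17).

Finally, take $\mathbf z^*=\lim_k\mathbf z^k$. For fixed $j$, (19) shows that $\nu_k\to\infty$. Hence (20) and Step 3 give $\limsup_kk^2\operatorname{res}_k\le CH_{j-1}$. By Lemma 3.2, this tends to zero as $j\to\infty$. ∎

## 4 Lower bounds

We now let the leaders behave arbitrarily, with one restriction: the point $x_i^k$ that leader $i$ transmits must lie in the affine hull of $\operatorname{dom}g_i$. This allows any proximal evaluations and any extrapolation of their outputs. The leaders may know the whole problem and may coordinate freely. The followers run (2).

Put $\kappa=\min_{j\in\mathcal U}(1-w_{jj})/2$. This is the smallest diagonal entry of the grounded Laplacian, so $\kappa\ge\lambda$. For Metropolis weights on a regular graph, $\kappa\ge1/4$.

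**Theorem 4.1.** *For every $W$, $\mathcal S$, $\tau$ and $k\ge1/\kappa$, there is a problem (1) with $p=n$ and linear $f_i$ that has a saddle point and for which, starting from $\mathbf x^0=0$, every strategy of the leaders gives*
$$
D_k\ge\frac{R^2}8\left(\frac1{k^2}+\frac{e^{-2\lambda k}}k\right)>0 .
$$

*Proof.* Let $\mu=\max\{\lambda,1/k\}\in[\lambda,\kappa]$, and note that $\mu<1$. Let $M_\rho$ be the grounded Laplacian with its off-diagonal entries multiplied by $\rho\in[0,1]$. Its smallest eigenvalue moves continuously from $\kappa$ at $\rho=0$ to $\lambda$ at $\rho=1$. So for some $\rho$ it has a unit eigenvector $\chi$ with eigenvalue $\mu$.

Choose unit vectors $e_j\in\mathbb R^n$, $j\in\mathcal U$, with pairwise inner products $\rho$. Define $\mathbf v$ by $v_j=\chi_je_j$ on $\mathcal U$ and $v_i=0$ on $\mathcal S$. Then
$$
(K^2\mathbf v)_j-\mu v_j\perp e_j\quad(j\in\mathcal U),\qquad\|K\mathbf v\|^2=\mu,\qquad\|\mathbf v\|_P^2=1-\mu. \tag{21}
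$$
We construct two problems. In both, each leader's $g_i$ is the indicator function of $\{0\}$, which forces $x_i^l=0$. The followers' iterates are then uniquely determined by their rows of (6), in which the input is zero.

*Problem I.* Let $\tau f(\mathbf x)=-\mu\langle\mathbf v,\mathbf x\rangle$, and let $g_j$ be the indicator function of the line $\mathbb Re_j$ for $j\in\mathcal U$. By (21), $(0,K\mathbf v)$ is a saddle point, so $R^2\le\mu$. Also by (21), the iterates are $\mathbf x^l=\varphi_l\mathbf v$ and $\mathbf q^l=(1+\psi_l)K\mathbf v$, where
$$
(1-\mu)\Delta\varphi_l+\mu\psi_l=0,\qquad\Delta\psi_l=\varphi_l,\qquad\varphi_0=0,\quad\psi_0=-1 .
$$
The complex numbers $\zeta_l=\sqrt{1-\mu}\,\varphi_l+\mathrm i\sqrt\mu\,\psi_l$ satisfy $\Delta\zeta_l=\mathrm i\sqrt{\mu/(1-\mu)}\,\zeta_l$. Hence $|\zeta_l|^2=\mu(1-\mu)^l$, and
$$
D_k=|\Delta\zeta_k|^2=\mu^2(1-\mu)^{k-1}\ge\mu(1-\mu)^{k-1}R^2. \tag{22}
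$$

*Problem II.* Let $\eta=1+(k-1)\mu$ and $\tau f(\mathbf x)=-\eta\langle\mathbf v,\mathbf x\rangle$. Let $g_j$ be the indicator function of the segment $[-v_j,v_j]$ for $j\in\mathcal U$. Then $(0,\frac\eta\mu K\mathbf v)$ is a saddle point, so $R^2\le\eta^2/\mu$.

We claim that $\mathbf x^l=\mathbf v$ and $\mathbf q^l=lK\mathbf v$ for $1\le l\le k$. With these values, the component of $\tau r_j^l$ along $e_j$ in (6) is $(\eta-1)v_j$ for $l=1$, and $(\eta-l\mu)v_j$ for $2\le l\le k$. Both are nonnegative multiples of $v_j$, so $r_j^l\in\partial g_j(v_j)$, as required. Since $\mu\ge1/k$,
$$
D_k\ge\|K\mathbf v\|^2=\mu\ge\frac{R^2}{(k-1+1/\mu)^2}\ge\frac{R^2}{4k^2}. \tag{23}
$$

In both problems $D_k>0$, so $\mathbf z^0$ is not a saddle point and $R>0$. There are three cases.

- If $\lambda\le1/k$, then (22) gives $D_k\ge R^2/(ek)$.
- If $1/k<\lambda\le1/2$, then (22) gives $D_k\ge R^2e^{-2\lambda k}/k$.
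- If $\lambda>1/2$, then $e^{-2\lambda k}/k\le1/k^2$.

Together with (23), this shows that one of the two problems has $D_k\ge\frac14R^2\max\{k^{-2},e^{-2\lambda k}/k\}$. ∎

The problem in Theorem 4.1 depends on $k$, so there is no conflict with the $o(1/k^2)$ rates of Section 3.

**Remark 4.2** (Length of the transient). For fixed $\theta$, Theorem 3.4 gives $\operatorname{res}_k\le CR^2/k^2$ from iteration $O(\lambda^{-1}\log(2/\lambda))$ onwards. Conversely, let $\lambda$ be small and $k=\lfloor\frac1{4\lambda}\log\frac1\lambda\rfloor\ge1/\lambda$. Theorem 4.1 then gives $k^2D_k\ge R^2/(8\sqrt\lambda)$, so no bound with a network-independent constant can yet hold. The optimal transient is thus $\Theta(\lambda^{-1}\log\lambda^{-1})$ as $\lambda\to0$.

For example, take a cycle with Metropolis weights on which the longest run of followers has $\ell-1$ agents. Then $\lambda=(1-\cos(\pi/\ell))/3$, and the transient is $\Theta(\ell^2\log\ell)$ whatever the size of the network. For the complete graph with $W=\frac1n\mathbf 1\mathbf 1^\top$, we have $\lambda=|\mathcal S|/(2n)$.

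**Remark 4.3** (Monotone operators). The bound (4) fails if subdifferentials are replaced by maximally monotone operators, although the underlying fixed point operator is still averaged. Let $n=2$, $W=\frac12\mathbf 1\mathbf 1^\top$, $\mathcal S=\{1\}$, $f=0$ and $\tau=1$, so that $\lambda=1/4$. Identify $\mathbb R^2$ with $\mathbb C$. Give the leader the normal cone of $\{0\}$, and give the follower the operator $x\mapsto\mathrm i\Omega x-1$, where $\Omega=(1-3\omega^2)/(4\omega)$ and $\omega>0$.

For $\mathbf x^0=0$, the distance $R$ does not depend on $\omega$, and the follower's row of (6) reads
$$
\tfrac34\Delta x_2^k+\mathrm i\Omega x_2^k+\tfrac14\sum_{l=0}^kx_2^l=1 .
$$
Its solution is
$$
x_2^k=\frac{-4\mathrm i\omega}{1+3\omega^2}\left((1-\mathrm i\omega)^{-k}-\Big(1+\frac{\mathrm i}{3\omega}\Big)^{-k}\right).
$$
For $\omega=k^{-1/2}$ and large $k$, the consensus error $|x_2^k|^2/4$ has order $1/k$.

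## 5 Conclusion

The $o(1/k^2)$ rates of Fast PG-EXTRA do not require the whole network to change its algorithm. Any single agent can produce them, using only its own iterates to set its gain. For a general set of leaders, the worst-case cost of leaving the other agents unmodified is a transient of order $\lambda^{-1}\log\lambda^{-1}$. Choosing which agents to upgrade therefore amounts to maximising the smallest eigenvalue of the grounded Laplacian.

We have not optimised the numerical constants or tested the method in practice. It remains open whether (4) can be attained without knowing $\pi$ and an estimate of $\lambda$, and how much leaders can gain by transmitting points outside the affine hulls of their domains.
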